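\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,top=1.2in,bottom=1.2in,left=0.95in,right=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\sign}{\operatorname{sign}}

\title{\Large Muon and AdamW with Gradient Noise Are Tamed Langevin Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
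We prove that Muon, AdamW, Lion and the boosted tamed optimiser SG-TheoPouLA
sample from the Gibbs measure of the loss when independent Gaussian noise is
added to the mini-batch gradients they receive. The momentum coefficients stay
fixed, the polar factor is not smoothed, and there is no correction term or
accept--reject step. The potential may be non-convex, non-smooth and of
superlinear gradient growth. We ask that it be locally a difference of convex
functions, which admits ReLU networks, and that its Gibbs measure have Gaussian
tails and satisfy a Poincar\'e inequality. Up to logarithms, the Wasserstein-2
error has order $\lambda^{1/2}$ in the effective stepsize $\lambda$, which is
optimal for the class of optimisers considered. The constant is polynomial in the
dimension and linear in the Poincar\'e constant. We deduce global excess risk
bounds and a scaling law for the learning rates. The assumptions are verified for
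a transformer language model with ordinary weight decay.
\end{abstract}

\section{Introduction, Purpose and Scope}

Global non-asymptotic guarantees in non-convex optimisation are usually proved
for Langevin algorithms, whereas large networks are trained with AdamW
\cite{Adam,AdamW} and Muon \cite{Muon}. Lytras, Makras and Sabanis \cite{LMS}
brought the Langevin theory closer to this practice with SG-TULA, a tamed scheme
for potentials that are non-smooth, non-convex and superlinear. They compared a
variant of it with AdamW and Muon on a language model, and pointed out that these
two optimisers have no guarantees of the same kind. The variant itself,
SG-TheoPouLA, uses momentum and also lies outside their theorems. The purpose of
this paper is to prove such guarantees for all three.

Given a loss $u:\R^d\to\R$ and a weight decay coefficient $w\ge0$, put
\[
 u_w(x)=u(x)+\tfrac w2|x|^2,\qquad \pi_\beta(dx)\propto e^{-\beta u_w(x)}\,dx .
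\]
We wish to sample from $\pi_\beta$ and, by taking $\beta$ large, to minimise
$u_w$. The noiseless optimisers cannot do this: Muon with fixed momentum can fail
even on convex Lipschitz functions \cite{PKCGG,LLZ}. A Langevin scheme adds
Gaussian noise to the parameter after each step. We add it to the gradient before
the step, and leave the optimiser alone. For Muon, with mini-batch gradients
$H_n$ and standard Gaussian matrices $\xi_n$, this reads
\[
 m_{n+1}=\beta_1m_n+(1-\beta_1)(H_n+\sigma\xi_n),\qquad
 \theta_{n+1}=(1-\lambda w)\theta_n-\eta\,\polar(m_{n+1}).
\]

Two numbers describe an optimiser whose input is mostly noise. Its
\emph{mobility} $\kappa$ is the response of the mean update to a small constant
gradient, and its \emph{diffusivity} $D$ is the long-run variance of the updates.
They convert the learning rate $\eta$ and the noise level $\sigma$ into an
effective stepsize and an inverse temperature,
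\begin{equation}\label{eq:einstein}
 \lambda=\frac{\kappa\,\eta}{\sigma},\qquad \beta=\frac{2\kappa}{D\,\eta\,\sigma}.
\end{equation}
The update is bounded, so it saturates once the gradient is as large as
$\sigma\asymp\lambda^{-1/2}$. This is the level at which SG-TULA tames its drift,
and it explains our title.

We assume that $u$ is locally a difference of convex functions with polynomially
growing subgradients (A1), that the mini-batch gradients are unbiased (A2), and
that $u_w$ grows at least quadratically and $\pi_\beta$ has a Poincar\'e constant
$\rho$ (A3). These conditions are weaker than those placed on the potential in
\cite{LMS}. The optimiser has to be bounded and symmetric, and to forget old
gradients (A4--A5). It need not be continuous. Below, $\Lambda$ is a polynomial in
$d$, $\beta$, $\log(n/\lambda)$ and the constants of the assumptions other than
$\rho$.

\medskip
\noindent\textbf{Theorem~\ref{thm:main} (informal).}
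\emph{If $\lambda\le1/(\Lambda\rho)$ and $n\lambda\ge\Lambda\rho$, then}
\[
 W_2\bigl(\Law(\theta_n),\pi_\beta\bigr)\le\Lambda\,\rho\,\lambda^{1/2}.
\]

\noindent\textbf{Theorem~\ref{thm:risk} (informal).}
\emph{For the same $\lambda$ and $n$,}
\[
 \E[u_w(\theta_n)]-\min u_w\le
 \underbrace{\Lambda\,\rho\,\lambda^{1/2}}_{\text{sampling error}}
 +\underbrace{\mathcal O\bigl((d/\beta)\log(2d\beta)\bigr)}_{\text{positive temperature}} .
\]

Accuracy $\epsilon$ in $W_2$ therefore takes $\tilde{\mathcal O}(\epsilon^{-2})$
iterations, against $\tilde{\mathcal O}(\epsilon^{-4})$ in \cite{LMS}. The error
constant is linear in the Poincar\'e constant, while that of \cite{LMS} is
exponential in the log-Sobolev constant. The order $\lambda^{1/2}$ cannot be
improved for Lion (Proposition~\ref{prop:lower}). Table~\ref{tab:compare} gives a
comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllc}
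\hline
\textbf{Work}&\textbf{Update}&\textbf{Potential}&\textbf{Growth}&\textbf{$W_2$ order}\\
\hline
\cite{PW}&Euler&smooth, strongly convex&linear&$\lambda$\\
\cite{TULA}&tamed Euler&smooth, strongly convex&superlinear&$\lambda^{1/2}$\\
\cite{JLMS}&subgradient Euler&semi-convex&linear&$\lambda^{1/8}$\\
\cite{LMS}&tamed subgradient Euler&semi-convex&superlinear&$\lambda^{1/4}$\\
\hline
this paper&Muon, AdamW, Lion, \dots&difference of convex&superlinear&$\lambda^{1/2}$\\
\hline
\end{tabular}
\caption{Proved orders of convergence. The last one is up to logarithms.}
\label{tab:compare}
\end{table}

The theorems apply to the \emph{nanochat} transformer studied in \cite{LMS},
trained with Muon on its matrices and AdamW on its other parameters. Ordinary
weight decay suffices, where \cite{LMS} needs a penalty of degree
$12\mathsf L+5$ at depth $\mathsf L$. They also apply with ReLU activations, which
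generally destroy semi-convexity. Finally, \eqref{eq:einstein} says how the
learning rates of different layers must be related for the layers to share one
temperature. The answer has the form of an empirical rule used to scale Muon
(Section~\ref{sec:ex-opt}).

The results have three limitations. We do not track the degree of $\Lambda$,
whereas the constants of \cite{LMS} are explicit. The bound is not uniform in
time: it grows like a power of $\log n$, and covers $n$ up to $\exp(\lambda^{-c})$
for some $c>0$. Lastly, it concerns constant hyperparameters and the Langevin
regime, in which the noise dominates each single gradient. It does not explain the
speed of these optimisers at zero temperature.

\section{Literature Review}

\subsection{Langevin Algorithms for Irregular Potentials}
Taming entered sampling in \cite{TULA}, and the boosted coordinate-wise map is due
to \cite{LS}. Subgradient schemes were analysed for convex potentials in
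\cite{DMM,Lehec} and for semi-convex ones in \cite{JLMS,LMS}. A proximal scheme for
difference-of-convex regularisers appears in \cite{DCLA}. The passage from
sampling to excess risk follows \cite{RRT}. In all these works the parameter
receives independent Gaussian increments. Non-Gaussian increments without memory
are treated for smooth potentials in \cite{CYBJ}. Our increments are correlated in
time, and may be confined to a finite set or to a Stiefel manifold.

\subsection{Samplers Modelled on Optimisers}
Preconditioned SGLD \cite{pSGLD} borrows the RMSProp preconditioner. It needs a
correction term, and can be substantially biased without it \cite{RN}. The sampler
of \cite{LLW} uses an Adam-like average to adapt the stepsize. The work closest to
ours in aim is that of Makras and Sabanis \cite{MS}. They construct a kinetic
diffusion whose drift is a regularised form of Muon. Its noise depends on the
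momentum and comes with a divergence correction, chosen to make a Gibbs measure
invariant. These papers design new dynamics. To our knowledge, no non-asymptotic
sampling or global optimisation guarantee on non-convex potentials was known for
the Muon and AdamW updates themselves.

\subsection{Optimisers under Gradient Noise}
Adding noise to the gradient is an established heuristic \cite{Neel}, and it is
known that large noise makes Adam behave like SGD with momentum \cite{TSL}.
Diffusion approximations and scaling rules for Adam and sign descent are derived
in \cite{MLPA,Comp}. Those approximation theorems hold on a fixed time horizon and
require smooth coefficients.

Several of our tools are classical. Expanding about a lagged state is standard in
averaging theory \cite{Kushner}, and \eqref{eq:einstein} is a relation of Einstein
type, compare \cite{LR}. We test against solutions of the backward equation as in
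\cite{TT}. Drifts whose derivative is a measure were exploited for the
one-dimensional Euler scheme in \cite{BJ}, and R\'enyi divergences were combined
with a Poincar\'e inequality in \cite{VW,CELSZ}.

\section{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor,
$|\cdot|_1$ for the $\ell_1$ norm, and $\cB_R$ for the closed ball of radius $R$
about the origin. The convex subdifferential is $\partial$. The law of $X$ is
$\Law(X)$ and the Wasserstein-2 distance is $W_2$. A measure and its Lebesgue
density share a symbol, and $\nu(\varphi)=\int\varphi\,d\nu$. We say that $\nu$ has
Poincar\'e constant $\rho$ if $\Var_\nu\varphi\le\rho\,\nu(|\nabla\varphi|^2)$ for
all $\varphi\in C_b^\infty$, the space of smooth functions that are bounded together
with all their derivatives. The vectors $(\xi_n)_{n\in\mathbb Z}$ are independent
standard Gaussians in $\R^d$.

\section{The Algorithm}
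An \emph{update rule} is a sequence of Borel maps $F_n:(\R^d)^n\to\R^d$, $n\ge1$.
The arguments of $F_n$ are the gradients seen so far, most recent first, in units
of the noise level. Let $\eta$ and $\sigma$ be positive diagonal matrices, so that
each layer may have its own learning rate and noise level. Let $(\zeta_n)$ be
i.i.d.\ mini-batches, independent of $(\xi_n)$, and let $H(x,\zeta)$ be the
gradient computed at $x$ from $\zeta$. From a deterministic $\theta_0$ we iterate
\begin{equation}\label{eq:alg}
 y_n=\sigma^{-1}H(\theta_n,\zeta_n)+\xi_n,\qquad
 \theta_{n+1}=(1-\lambda w)\theta_n-\eta\,F_{n+1}(y_n,y_{n-1},\dots,y_0).
\end{equation}

The first family of examples applies a map $\Phi$ to a momentum buffer. For
$\beta_0,\beta_1\in[0,1)$,
\begin{equation}\label{eq:buffer}
 F_n(x_0,\dots,x_{n-1})=\Phi\Bigl(\sum_{k<n}c_kx_k\Bigr),\qquad
 c_0=1-\beta_0,\quad c_k=\beta_0(1-\beta_1)\beta_1^{k-1}\quad(k\ge1).
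\end{equation}
Plain momentum is $\beta_0=\beta_1$ and Nesterov momentum is $\beta_0=\beta_1^2$.
In what follows $\varsigma\in[0,1]$ and $0/0=0$.
\begin{itemize}
\item \textbf{Signum and Lion} \cite{Signum,Lion}: $\Phi=\sign$, coordinate-wise.
\item \textbf{Muon}, on $d_1\times d_2$ matrices with $d=d_1d_2\ge2$: either the
exact polar factor $\Phi=\polar$, or the Newton--Schulz approximation
$\Phi(M)=\mathsf p(M/(|M|+\varsigma))$. Here $\mathsf p$ is an odd polynomial acting
on the singular values, with $\min_{[0,1]}\mathsf p(t)/t>0$.
\item \textbf{SG-TheoPouLA} \cite[Algorithm 1]{LMS}, with constant stepsize
$\eta^2$ and threshold $\varsigma$ such that $\eta(\eta+\varsigma)\le1$: the rule
\eqref{eq:buffer} is multiplied by $1/(1-\beta_1^n)$ and, coordinate-wise,
\[
 \Phi(z)=\Bigl(1+\frac{\eta}{\varsigma+\sigma|z|}\Bigr)\frac{\eta\sigma z}{1+\eta\sigma|z|}.
\]
\end{itemize}
\textbf{AdamW}, with $0\le\beta_1<\sqrt{\beta_2}<1$, is the coordinate-wise rule
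\[
 F_n=\frac{\hat m_n}{\sqrt{\hat v_n}+\varsigma},\qquad
 \hat m_n=\frac{1-\beta_1}{1-\beta_1^n}\sum_{k<n}\beta_1^kx_k,\qquad
 \hat v_n=\frac{1-\beta_2}{1-\beta_2^n}\sum_{k<n}\beta_2^kx_k^2 .
\]
In every case \eqref{eq:alg} is the usual optimiser run on the gradients
$H(\theta_n,\zeta_n)+\sigma\xi_n$. For AdamW and Newton--Schulz, the usual floor in
the denominator equals $\sigma\varsigma$.

\section{Assumptions \& Consequences}
Fix $\beta\ge1$, $w\ge0$ and a Borel vector field $h$, which plays the role of
$\nabla u$.

\begin{assumption}[A1]
There are $K,p\ge1$ with the following property. For every $R\ge1$ there are convex
$KR^p$-Lipschitz functions $u_1,u_2$ on $\R^d$ such that
\[
 u(x)=u_1(x)-u_2(x),\qquad h(x)\in\partial u_1(x)-\partial u_2(x)
 \qquad\text{for all }x\in\cB_R .
\]
\end{assumption}

\begin{assumption}[A2]
The map $H$ is measurable, $\E H(x,\zeta_0)=h(x)$, and
$|H(x,\zeta)|\le K(1+|x|)^p$.
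\end{assumption}

\begin{assumption}[A3]
There are $\mu>0$ and $b\ge1$ with $u_w(x)-u_w(0)\ge\mu|x|^2-b$ for all $x$, and
$\pi_\beta$ has Poincar\'e constant $\rho\ge1$.
\end{assumption}

\begin{remark}
The potentials of \cite{LMS} satisfy A1--A3 with $H=h$ and $w=0$. For A1, restrict
$u+\frac L2|\cdot|^2$ and $\frac L2|\cdot|^2$ to $\cB_R$, where $L$ is the
semi-convexity constant, and extend them as suprema of their supporting affine
functions. Dissipativity gives the quadratic lower bound, and the log-Sobolev
inequality of \cite[Appendix D]{LMS} implies a Poincar\'e inequality. Unlike
semi-convexity, A1 allows concave kinks, such as that of the one-neuron loss
$(1-\max\{x,0\})^2$ at the origin.
\end{remark}

The next assumption says that an optimiser restarted $\ell$ steps ago would now
make almost the same move.

\begin{assumption}[A4]
There is $S\ge1$ such that each $F_n$ is odd, $|F_n|\le S$, and for all
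$1\le\ell<n$ and $z_1,\dots,z_{n-\ell}\in\R^d$,
\[
 \E\bigl|F_n(\xi_1,\dots,\xi_\ell,z_1,\dots,z_{n-\ell})-F_\ell(\xi_1,\dots,\xi_\ell)\bigr|
 \le S\bigl(1+\max_k|z_k|\bigr)e^{-\ell/S}.
\]
\end{assumption}

\begin{lemma}\label{lem:coef}
Under A4, the variables $f_n^\ell=F_\ell(\xi_n,\dots,\xi_{n-\ell+1})$ converge in
$L^2$ to a limit $f_n$ as $\ell\to\infty$. The mobility and the diffusivity
\begin{equation}\label{eq:coef}
 \kappa=\sum_{k\ge0}\E[f_k\xi_0^\top],\qquad D=\sum_{k\in\mathbb Z}\E[f_kf_0^\top]
\end{equation}
are well defined, and $D_{ii}\ge\kappa_{ii}^2$. If $\kappa_\ell,D_\ell$ are the same
sums formed with $f^\ell$, then for an absolute constant $C$,
\[
 |\kappa|+|D|\le(2Sd)^C,\qquad
 |\kappa-\kappa_\ell|+|D-D_\ell|\le(2Sd)^C\,\ell\,e^{-\ell/(2S)} .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:post}.\end{proof}

\begin{assumption}[A5]
The matrices $\kappa$ and $D$ are diagonal, $\kappa_{ii}\ge1/S$ for all $i$, and
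\begin{equation}\label{eq:calib}
 \eta=(2\lambda/\beta)^{1/2}D^{-1/2},\qquad \sigma=\lambda^{-1}\kappa\,\eta .
\end{equation}
\end{assumption}

When $\kappa,D,\eta,\sigma$ are scalars, \eqref{eq:calib} is the same as
\eqref{eq:einstein} and merely defines $\lambda$ and $\beta$. The rule may depend on
the hyperparameters, since our bounds involve it only through $S$.
Lemma~\ref{lem:coef} gives $\sigma_{ii}\le\sqrt{2/(\lambda\beta)}$. Thus we never
inject more noise than the Euler scheme does, when its noise is written as a
perturbation of the gradient.

\begin{proposition}\label{prop:rules}
Signum, Lion, Muon and AdamW satisfy A4 and have scalar $\kappa$ and $D$ with
$\kappa\ge1/S$. One may take $S=Cd$, where $C$ depends only on the momentum
coefficients and on $\mathsf p$. The same holds for SG-TheoPouLA with
$S=Cd/\min\{1,\eta\sigma\}$. If different blocks of coordinates use different rules
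from this list, then $\kappa$ and $D$ are diagonal and the values of $S$ add.
\end{proposition}
\begin{proof}See Appendix~\ref{app:post}.\end{proof}

\section{Main Results}
Put $Q_0=\max\{2,d,\beta,K,b,1/\mu,w,S,|\theta_0|\}$.

\begin{theorem}\label{thm:main}
There is a constant $C_p$, depending only on $p$, such that the following holds. Let
A1--A5 hold, let $\lambda\in(0,1]$ and $n\ge1$, and set
$\Lambda=\bigl(Q_0\log(3n/\lambda)\bigr)^{C_p}$. If $\lambda\le1/(\Lambda\rho)$ and
$n\lambda\ge\Lambda\rho$, then the iterates \eqref{eq:alg} satisfy
\[
 W_2\bigl(\Law(\theta_n),\pi_\beta\bigr)\le\Lambda\,\rho\,\lambda^{1/2}.
\]
\end{theorem}
\begin{proof}See Appendices~\ref{app:core} and~\ref{app:loc}.\end{proof}

\begin{corollary}
Let $\epsilon\in(0,1]$ and $\Lambda'=(Q_0\log(3\rho/\epsilon))^{C_p'}$, where $C_p'$ is
large enough in terms of $p$. Under A1--A5, the choices
$\lambda=\epsilon^2/(\Lambda'\rho)^2$ and $n=\lceil(\Lambda'\rho)^3/\epsilon^2\rceil$
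give $W_2(\Law(\theta_n),\pi_\beta)\le\epsilon$.
\end{corollary}
\begin{proof}
Here $\log(3n/\lambda)\le12\,C_p'\,Q_0\log(3\rho/\epsilon)$. Hence
$\Lambda\le\Lambda'$ once $C_p'$ is large, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{theorem}\label{thm:risk}
Under the conditions of Theorem~\ref{thm:main}, with
$G_0=(2K+w)(1+\sqrt{b/\mu})^p$,
\[
 \E[u_w(\theta_n)]-\min u_w\le\Lambda\,\rho\,\lambda^{1/2}
 +\frac d\beta\log\Bigl(\frac{2\pi b\,d\,\beta^2G_0^2}{\mu}\Bigr)+\frac2\beta .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:risk}.\end{proof}

As with any Langevin method, $\rho$ can be exponentially large in $\beta$ when
$u_w$ has several wells. The next statement shows that the power of $\lambda$ in
Theorem~\ref{thm:main} is the right one.

\begin{proposition}\label{prop:lower}
Run Signum or Lion on $u(x)=|x|^2/2$ with $w=0$, $\beta=1$ and $\eta\le1$. Then
$W_2(\Law(\theta_n),\pi_1)\ge c\,(d\lambda/D)^{1/2}$ for all $n$. Here $c>0$ is
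absolute and $D$ depends only on $\beta_0,\beta_1$.
\end{proposition}
\begin{proof}
The iterates lie in $\theta_0+\eta\mathbb Z^d$. A standard normal variable is at
distance at least $\eta/4$ from any given translate of $\eta\mathbb Z$ with
probability bounded below by an absolute constant. Sum over the coordinates and use
$\eta^2=2\lambda/D$.
\end{proof}

\section{Proof Strategy}
Let $\ve=\sqrt{\lambda/\beta}$, the order of magnitude of one step.
\begin{enumerate}
\item We replace the far tail of $\pi_\beta$ by a Laplace tail and cut the memory of
the optimiser at $\ell\approx\log(n/\ve)$ steps. This leaves a Lipschitz potential
$U=V_1-V_2$ with a comparable Poincar\'e constant (Appendix~\ref{app:loc}).
\item Over $2\ell$ steps, the \emph{inputs} of the optimiser are close in total
variation to i.i.d.\ Gaussians with a frozen mean. This identifies the drift and the
covariance of its \emph{outputs}, with no regularity required of the update rule.
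\item The frozen drift is wrong by an amount of order one near a kink. We bound this
error by $\delta\omega$, where $\delta$ is slightly larger than $\ve$ and $\omega$ is a
smoothed version of the positive measure $1+\Delta(V_1+V_2)$
(Lemma~\ref{lem:smooth}).
\item The weight $\omega$ has size $1/\ve$ at a kink, but positivity lets us integrate
it by parts. In $L^q$ with $q\approx1+1/\log(1/\ve)$, it then costs only one
derivative, and solutions of the backward equation have three derivatives
(Lemma~\ref{lem:reg}).
\item To use these estimates we need the law of the iterate, blurred at scale
$\delta$, to have a density bounded in the dual space $L^{q'}$. The one-step error is
proportional to this very norm (Lemma~\ref{lem:step}), so the norm obeys a contracting
recursion (Lemma~\ref{lem:renyi}). The same bound keeps the iterates away from the
modified tail, so that no Lyapunov function is needed for the optimiser.
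\item A second use of the one-step estimate gives an error of order $\ve$ in the dual
Sobolev norm, which dominates $W_2$.
\end{enumerate}

\section{Examples}

\subsection{Scaling Laws}\label{sec:ex-opt}

\begin{proposition}\label{prop:scaling}
For Muon on $d_1\times d_2$ matrices, with the exact polar factor and plain momentum,
\[
 \frac{1+\beta_1}{1-\beta_1}\cdot\frac1{d_1+d_2+1}\le\kappa^2\le D\le
 \frac{1+\beta_1}{1-\beta_1}\cdot\frac1{\max\{d_1,d_2\}} .
\]
For AdamW with $\varsigma=0$ and fixed $\beta_1$, both $\kappa$ and $D$ tend to $1$ as
$\beta_2\uparrow1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:post}.\end{proof}

Suppose that some layers are trained with Muon and the others with AdamW. In the
limit $\beta_2\uparrow1$, and with $\beta_1$ the momentum of Muon, \eqref{eq:calib}
prescribes
\[
 \sqrt{\frac{1-\beta_1}{1+\beta_1}}\sqrt{\max\{d_1,d_2\}}
 \le\frac{\eta_{\rm Muon}}{\eta_{\rm AdamW}}\le
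 \sqrt{\frac{1-\beta_1}{1+\beta_1}}\sqrt{d_1+d_2+1}.
\]
The prefactor is $0.23$ for $\beta_1=0.9$ and $0.16$ for $\beta_1=0.95$. This may be
compared with the factor $0.2\sqrt{\max\{d_1,d_2\}}$, which was obtained in
\cite{Moon} by matching the sizes of the updates.

Some such matching is necessary. If $w=0$, $H=h$ and $u=\sum_ju^{(j)}$ splits over the
blocks, then the blocks evolve independently. By Theorem~\ref{thm:main} the $j$-th
block samples $e^{-\beta^{(j)}u^{(j)}}$, where $\beta^{(j)}$ is its own value of
\eqref{eq:einstein}. The product is a Gibbs measure of $u$ only if these values agree.

\subsection{ReLU Networks and Nanochat}
Call a function $\R^k\to\R$ a \emph{smooth gate} if it is $C^1$ and its gradient is
Lipschitz on $\cB_R$ with a constant polynomial in $R$.

\begin{proposition}\label{prop:net}
Suppose that $\zeta$ takes finitely many values, and that the loss on each $\zeta$ is
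computed from $\theta$ by a finite circuit of smooth gates and ReLU gates. Let $u$ be
the expected loss and let $H$ be the output of backpropagation, with any convention
$\mathrm{ReLU}'(0)\in[0,1]$. Then A1 and A2 hold with $h=\E H(\cdot,\zeta_0)$. The
exponent $p$ depends only on the depth of the circuit and the degrees of the gate
bounds. With these fixed, $K$ is polynomial in the size of the circuit and the
coefficients of the gate bounds.
\end{proposition}
\begin{proof}See Appendix~\ref{app:post}.\end{proof}

The \emph{nanochat} loss of \cite[Appendix J]{LMS} is built from bilinear maps,
normalisation with a positive floor, softmax, squared ReLU, a logit softcap and
cross-entropy. All of these are smooth gates. Because of the softcap, $0\le u\le b$,
where $b\ge1$ depends only on the vocabulary size and the cap. For any $w>0$, the
measure $\pi_\beta$ is thus a bounded perturbation of a Gaussian, and A3 holds with
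\[
 \mu=w/2,\qquad \rho=\max\{1,e^{\beta b}/(\beta w)\}.
\]
Theorems~\ref{thm:main} and~\ref{thm:risk} therefore apply to this model, for any
assignment of the above optimisers to its layers that is calibrated by
\eqref{eq:calib}. At fixed depth, vocabulary, temperature and weight decay, the number
of iterations needed for sampling is polynomial in the width and the context length.
The same is true if squared ReLU is replaced by ReLU.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem{BGL} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BJ} O.~Bencheikh, B.~Jourdain. Convergence in total variation of the Euler--Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. arXiv:2005.09354.
\bibitem{Signum} J.~Bernstein, Y.-X.~Wang, K.~Azizzadenesheli, A.~Anandkumar. signSGD: compressed optimisation for non-convex problems. \emph{ICML}, 2018.
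\bibitem{TULA} N.~Brosse, A.~Durmus, \'E.~Moulines, S.~Sabanis. The tamed unadjusted Langevin algorithm. \emph{Stochastic Process. Appl.} 129, 2019.
\bibitem{Lion} X.~Chen et al. Symbolic discovery of optimization algorithms. \emph{NeurIPS}, 2023.
\bibitem{CYBJ} X.~Cheng, D.~Yin, P.~Bartlett, M.~Jordan. Stochastic gradient and Langevin processes. \emph{ICML}, 2020.
\bibitem{CELSZ} S.~Chewi, M.~Erdogdu, M.~Li, R.~Shen, M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. \emph{COLT}, 2022.
\bibitem{Comp} E.~Monzio Compagnoni et al. Adaptive methods through the lens of SDEs: theoretical insights on the role of noise. \emph{ICLR}, 2025.
\bibitem{DMM} A.~Durmus, S.~Majewski, B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{JMLR} 20, 2019.
\bibitem{IM} T.~Iwaniec, G.~Martin. Riesz transforms and related singular integrals. \emph{J. Reine Angew. Math.} 473, 1996.
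\bibitem{JLMS} T.~Johnston, I.~Lytras, N.~Makras, S.~Sabanis. The performance of the unadjusted Langevin algorithm without smoothness assumptions. arXiv:2502.03458.
\bibitem{Muon} K.~Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{Adam} D.~Kingma, J.~Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{Kushner} H.~Kushner. \emph{Approximation and Weak Convergence Methods for Random Processes}. MIT Press, 1984.
\bibitem{LLZ} L.~Lai, T.~Lin, J.~Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677.
\bibitem{LR} J.~Lebowitz, H.~Rost. The Einstein relation for the displacement of a test particle in a random environment. \emph{Stochastic Process. Appl.} 54, 1994.
\bibitem{Lehec} J.~Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. arXiv:2101.10695.
\bibitem{LLW} B.~Leimkuhler, R.~Lohmann, P.~Whalley. A Langevin sampling algorithm inspired by the Adam optimizer. Preprint, 2025.
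\bibitem{pSGLD} C.~Li, C.~Chen, D.~Carlson, L.~Carin. Preconditioned stochastic gradient Langevin dynamics for deep neural networks. \emph{AAAI}, 2016.
\bibitem{LS} D.-Y.~Lim, S.~Sabanis. Polygonal unadjusted Langevin algorithms: creating stable and efficient adaptive algorithms for neural networks. \emph{JMLR} 25, 2024.
\bibitem{Moon} J.~Liu et al. Muon is scalable for LLM training. arXiv:2502.16982.
\bibitem{AdamW} I.~Loshchilov, F.~Hutter. Decoupled weight decay regularization. \emph{ICLR}, 2019.
\bibitem{DCLA} H.~P.~H.~Luu, Z.~Wang. DC-LA: difference-of-convex Langevin algorithm. arXiv:2601.22932.
\bibitem{LMS} I.~Lytras, N.~Makras, S.~Sabanis. The tamed subgradient unadjusted Langevin algorithm beyond convexity. arXiv:2608.06283.
\bibitem{MS} N.~Makras, S.~Sabanis. Muon meets tamed Langevin: momentum preconditioning beyond convex and gradient-Lipschitz potentials. arXiv:2610.02158.
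\bibitem{MLPA} S.~Malladi, K.~Lyu, A.~Panigrahi, S.~Arora. On the SDEs and scaling rules for adaptive gradient algorithms. \emph{NeurIPS}, 2022.
\bibitem{Neel} A.~Neelakantan et al. Adding gradient noise improves learning for very deep networks. arXiv:1511.06807.
\bibitem{PKCGG} T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos, R.~Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.
\bibitem{PW} F.~Pedrotti, P.~Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
\bibitem{Peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{RRT} M.~Raginsky, A.~Rakhlin, M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.
\bibitem{RN} T.~Rensmeyer, O.~Niggemann. On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors. Preprint, 2024.
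\bibitem{Stein} E.~M.~Stein. \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton, 1970.
\bibitem{TT} D.~Talay, L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.} 8, 1990.
\bibitem{TSL} Q.~Tang, F.~Shpilevskiy, M.~L\'ecuyer. DP-AdamBC: your DP-Adam is actually DP-SGD (unless you apply bias correction). \emph{AAAI}, 2024.
\bibitem{VW} S.~Vempala, A.~Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Technical Prerequisites}
We use four published facts. In the second and third, $1<q\le2$ and $q'=q/(q-1)$.
\begin{itemize}
\item[(F1)] For probability measures $\nu,\nu'$ on $\R^d$ one has
$W_2(\nu,\nu')\le2\sup\{|\nu'(\varphi)-\nu(\varphi)|:\nu(|\nabla\varphi|^2)\le1\}$
\cite{Peyre}. In our applications $\log\nu$ is Lipschitz, $\nu$ satisfies a Poincar\'e
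inequality and $\nu'/\nu\in L^2(\nu)$. By density it is then enough to take
$\varphi\in C_b^\infty$.
\item[(F2)] A symmetric Markov semigroup $P_t=e^{t\cA}$ extends to a holomorphic family
of contractions of $L^q$ on the sector $|\arg z|<\pi/q'$ \cite[Chapter III]{Stein}. By
Cauchy's formula, $\|\cA P_t\|_{L^q\to L^q}\le q'/t$.
\item[(F3)] Each Riesz transform has norm $\cot(\pi/2q')\le q'$ on $L^q(dx)$ \cite{IM}.
Hence $\|\partial_i\partial_j\psi\|_{L^q(dx)}\le q'^2\|\Delta\psi\|_{L^q(dx)}$ for
$\psi\in W^{2,q}(\R^d)$.
\item[(F4)] The measure $\gamma(x)=2^{-d}e^{-|x|_1}$ has Poincar\'e constant $4$. Adding
a function of oscillation at most $t$ to a potential multiplies the Poincar\'e constant
by at most $e^t$ \cite[Chapter 4]{BGL}.
\end{itemize}
We also need an elementary Gaussian identity. In any dimension, for $|v|\le1$,
\begin{equation}\label{eq:gauss}
 \E\bigl(e^{\langle v,\xi\rangle-|v|^2/2}-1-\langle v,\xi\rangle\bigr)^2
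 =e^{|v|^2}-1-|v|^2\le|v|^4 .
\end{equation}

\section{Discretisation Error Estimates for Lipschitz Potentials}\label{app:core}
In this appendix $Q$ is a number exceeding a suitable absolute constant, and $C$ denotes
absolute constants. The notations $x\lesssim y$ and $x=O(y)$ both mean $|x|\le Q^Cy$. We
consider the following setting, in which $0<\ve<1$.
\begin{itemize}
\item[(B1)] $U=V_1-V_2$, with $V_1,V_2$ convex and $Q$-Lipschitz. The probability measure
$\nu\propto e^{-U}$ has Poincar\'e constant $\rho\ge1$. A Borel field $g$ with
$g(x)\in\partial V_1(x)-\partial V_2(x)$ is written as $g=\Gamma a+c$. Here $\Gamma$ is a
matrix with $|\Gamma|,|\Gamma^{-1}|\le Q$, and $c$ is $Q$-Lipschitz and bounded by $Q$.
\item[(B2)] $\Psi:(\R^d)^\ell\to\R^d$ is Borel, odd and bounded by $Q$. With
$s_k^\circ=\Psi(\xi_k,\dots,\xi_{k-\ell+1})$,
\[
 \Bigl|\sum_{0\le k<\ell}\E[s_k^\circ\xi_0^\top]-\Gamma\Bigr|\le\ve,\qquad
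 \Bigl|\sum_{|k|<\ell}\E[s_k^\circ(s_0^\circ)^\top]-2I\Bigr|\le\ve .
\]
\item[(B3)] $X_0$ is deterministic and $X_n$ is measurable for the $\sigma$-field $\cF_n$
generated by $y_0,\dots,y_{n-1}$. Given $\cF_n$, the vector $y_n$ is distributed as
$\xi+\ve A$, where $A$ is independent of the standard Gaussian $\xi$, $|A|\le Q$ and
$\E A=a(X_n)$. The increments $\Delta_n=X_{n+1}-X_n$ satisfy $|\Delta_n|\le Q\ve$ for all
$n$, and for $n\ge\ell$,
\[
 |\Delta_n+\ve s_n+\ve^2c(X_n)|\le\ve^3,\qquad s_n=\Psi(y_n,\dots,y_{n-\ell+1}).
\]
\item[(B4)] The numbers $d$, $\ell$, $\log(1/\ve)$ and $\log(1/\nu(X_0))$ are at most $Q$.
\end{itemize}

\begin{proposition}\label{prop:core}
There is an absolute constant $C_*$ such that (B1)--(B4) and $\ve^2\rho\le Q^{-C_*}$
imply the following.
\begin{itemize}
\item[(i)] $W_2(\Law(X_n),\nu)\le Q^{C_*}\rho\,\ve$ for all $n\ge Q^{C_*}\rho/\ve^2$.
\item[(ii)] For every $n\ge0$ and every Borel set $E$, with open $1/Q$-neighbourhood $E^+$,
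\[
 \Prob(X_n\in E)\le C\bigl(1+\ve^{-d}/\nu(X_0)\bigr)\,\nu(E^+)^{1/2}.
\]
\end{itemize}
\end{proposition}

The proof uses two lengths $\delta$ and $r$ with
\begin{equation}\label{eq:scales}
 \delta\ge4Q^2\ve,\qquad r=Q^3\delta\le Q^{-4}.
\end{equation}
Note that $X$ moves by at most $\delta$ in $4\ell$ steps. We fix $\delta$ in
Lemma~\ref{lem:renyi}. Until then, implicit constants do not depend on it.

\subsection{Smoothing}
Write $\langle z\rangle=(1+|z|^2)^{1/2}$. For $t>0$ let $k_t$ be the probability density
proportional to $e^{-\langle z/t\rangle}$, let $Z_t$ have density $k_t$, and let
$J_t\varphi=k_t*\varphi$. We abbreviate $J=J_\delta$. Since
$|z|\le\langle z\rangle\le1+|z|$, the density of $|Z_t|/t$ is at most $e$ times the
Gamma$(d)$ density. This and direct differentiation give
\begin{equation}\label{eq:kernel}
\begin{gathered}
 k_t(x+z)\le e^{|z|/t}k_t(x),\qquad k_t(z)\le e\,t^{-d}e^{-|z|/t},\qquad
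 |\Delta k_t|\lesssim t^{-2}k_t,\\
 \E|Z_t|\le e\,d\,t,\qquad \E|Z_t|^2\lesssim t^2,\qquad
 \E e^{\alpha|Z_t|/t}\le e(1-\alpha)^{-d}\quad(0\le\alpha<1).
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:harnack}
 J\chi(x')\le e\,J\chi(x)\qquad\text{if }\chi\ge0\text{ and }|x'-x|\le\delta .
\end{equation}
Define
\[
 \bar U=J_rU,\qquad\bar\nu\propto e^{-\bar U},\qquad\bar V=J_r(V_1+V_2),\qquad
 \omega=1+\Delta\bar V .
\]
Then $|\bar U-U|\le6Q^2r\le6Q^{-2}$. By (F4), $\bar\nu$ has Poincar\'e constant $2\rho$.
Also $\frac12\le\bar\nu/\nu\le2$ and $|\bar\nu/\nu-1|\lesssim\delta$, so (F1) and the
Poincar\'e inequality give
\begin{equation}\label{eq:barnu}
 W_2(\bar\nu,\nu)\lesssim\delta\sqrt\rho .
\end{equation}
Set $q'=\log(1/\ve)\in[2,Q]$, let $q$ be the conjugate exponent, and write $\|\cdot\|$
for the norm of $L^q(\bar\nu)$.

\begin{lemma}\label{lem:smooth}
\begin{itemize}
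\item[(i)] $|\nabla\bar U|,|\nabla\bar V|\le2Q$, $\ |\nabla^2\bar U|\le\omega\le3Q/r\le1/\ve$,
and $\omega(x+z)\le e^{|z|/r}\omega(x)$.
\item[(ii)] If $|x'-x|\le r$, then $|g(x')-\nabla\bar U(x)|\lesssim\delta\,\omega(x)$.
\item[(iii)] For $\chi\ge0$ one has $\|J_{2\delta}\chi\|\le C\|\chi\|$ and
\[
 \int\bigl(|\nabla\bar U(x-z)-\nabla\bar U(x)|+\delta\,\omega(x)\bigr)\chi(x-z)k_\delta(z)\,dz
 \lesssim\delta\,J(\omega\chi+J_{2\delta}\chi)(x).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The Hessians of $J_rV_1$ and $J_rV_2$ are positive semi-definite, so their norms are
at most their traces. From $|\nabla k_r|\le k_r/r$ we get $\Delta\bar V\le2Q/r$. Finally,
$\Delta\bar V$ is the convolution of $k_r$ with a positive measure, and so inherits the
first bound in \eqref{eq:kernel}.

(ii) Let $V$ be $V_1$ or $V_2$, let $v\in\partial V(x)$, and put
$\psi(z)=V(x+z)-V(x)-\langle v,z\rangle$. By convexity, $0\le\psi(z)\le2Q|z|$, and
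$\psi(z)\le\langle z,\nabla\psi(z)\rangle$ almost everywhere. Since
$\nabla k_r(z)=-z\,k_r(z)/(r^2\langle z/r\rangle)$, integration by parts gives
\[
 \nabla J_rV(x)-v=\int\frac{z\,\psi(z)}{r^2\langle z/r\rangle}k_r(z)\,dz,\qquad
 \Delta J_rV(x)=\int\frac{\langle z,\nabla\psi(z)\rangle}{r^2\langle z/r\rangle}k_r(z)\,dz
 \ge\int\frac{\psi(z)}{r^2\langle z/r\rangle}k_r(z)\,dz .
\]
Splitting the first integral at $|z|=Q^3r$, we obtain
\[
 |\nabla J_rV(x)-v|\le Q^3r\,\Delta J_rV(x)+2Q\,\E\bigl[|Z_1|;\,|Z_1|>Q^3\bigr].
\]
The last term is at most $e^{-Q}\le\ve$, by \eqref{eq:kernel} with $\alpha=1/2$. Hence
$|g-\nabla\bar U|\lesssim\delta\omega$ at every point. Apply this at $x'$ and use (i) to
move from $x'$ to $x$.

(iii) Translation by $z$ has norm at most $e^{2Q|z|}$ on $L^q(\bar\nu)$, and
$\E e^{2Q|Z_{2\delta}|}\le C$. This proves the first claim. For $|z|\le r$, the bracket in
the integral is $\lesssim\delta\,\omega(x-z)$ by (i). For $|z|>r$ it is $\lesssim1$, and it
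suffices to show that $k_\delta(z)\le\ve\,(k_\delta*k_{2\delta})(z)$ there. This follows
from
\[
 k_\delta(z)\le2^de^{1-|z|/(2\delta)}k_{2\delta}(z),\qquad
 (k_\delta*k_{2\delta})(z)\ge k_{2\delta}(z)\,\E e^{-|Z_\delta|/(2\delta)}
 \ge e^{-ed/2}k_{2\delta}(z),
\]
because $|z|/\delta>Q^3$, $d\le Q$ and $\ve\ge e^{-Q}$.
\end{proof}

\subsection{Regularity}
Let $\cA=\Delta-\langle\nabla\bar U,\nabla\rangle$, and let $P_t$ be the associated Markov
semigroup, which is symmetric in $L^2(\bar\nu)$. As $\nabla\bar U\in C_b^\infty$, both $\cA$
and $P_t$ preserve $C_b^\infty$. Integration by parts against $\bar\nu$ is valid for bounded
functions with bounded gradient.

\begin{lemma}\label{lem:reg}
For $\phi\in C_b^\infty$,
\begin{gather}
 \|\nabla\phi\|^2\le q'\,\|\phi\|\,\|\cA\phi\|,\label{eq:interp}\\
 \|\omega\nabla\phi\|+\|\nabla^2\phi\|\lesssim
 \|\nabla\phi\|+\|\nabla\phi\|^{1/2}\|\nabla\cA\phi\|^{1/2},\qquad
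 \|\nabla^3\phi\|\lesssim\|\nabla\phi\|+\|\nabla\cA\phi\|.\label{eq:reg}
\end{gather}
\end{lemma}

\begin{proof}
For $t>0$ put $\phi_t=(\phi^2+t)^{1/2}$. Integration by parts gives
\[
 (q-1)\int\phi_t^{q-2}|\nabla\phi|^2\,d\bar\nu\le-\int\phi\,\phi_t^{q-2}\cA\phi\,d\bar\nu
 \le\|\phi_t\|^{q-1}\|\cA\phi\| .
\]
By H\"older's inequality,
$\|\nabla\phi\|^2\le\|\phi_t\|^{2-q}\int\phi_t^{q-2}|\nabla\phi|^2d\bar\nu$. Letting
$t\downarrow0$ proves \eqref{eq:interp}.

Our choice of $q$ makes $\omega^{q-1}\le\ve^{1-q}=e^q\le e^2$. Therefore
\[
 e^{-2}\|\omega\phi\|^q\le\int\omega|\phi|^q\,d\bar\nu
 =\|\phi\|^q-\int\bigl\langle\nabla\bar V,\nabla|\phi|^q-|\phi|^q\nabla\bar U\bigr\rangle\,d\bar\nu
 \lesssim\|\phi\|^q+\|\phi\|^{q-1}\|\nabla\phi\|,
\]
and so
\begin{equation}\label{eq:trace}
 \|\omega\phi\|\lesssim\|\phi\|+\|\nabla\phi\| .
\end{equation}
The function $\psi=e^{-\bar U/q}\phi$ belongs to $W^{2,q}(\R^d)$, and
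$|e^{\bar U/q}\nabla^2\psi-\nabla^2\phi|\lesssim|\nabla\phi|+\omega|\phi|$. Applying (F3) to
$\psi$ and then \eqref{eq:trace}, we find
\begin{equation}\label{eq:cz}
 \|\nabla^2\phi\|\lesssim\|\Delta\phi\|+\|\nabla\phi\|+\|\omega\phi\|
 \lesssim\|\cA\phi\|+\|\nabla\phi\|+\|\phi\| .
\end{equation}

We now apply these three inequalities to the derivatives $\partial_i\phi$. First,
\eqref{eq:trace} gives $\|\omega\nabla\phi\|\lesssim\|\nabla\phi\|+\|\nabla^2\phi\|$. Since
$\cA\partial_i\phi=\partial_i\cA\phi+\langle\nabla\partial_i\bar U,\nabla\phi\rangle$, it
follows that
\[
 \|\cA\partial_i\phi\|\lesssim\|\nabla\cA\phi\|+\|\nabla\phi\|+\|\nabla^2\phi\| .
\]
Next, \eqref{eq:interp} gives
$\|\nabla^2\phi\|^2\lesssim\|\nabla\phi\|(\|\nabla\cA\phi\|+\|\nabla\phi\|+\|\nabla^2\phi\|)$.
Solving this quadratic inequality proves the first part of \eqref{eq:reg}. The second part
then follows from \eqref{eq:cz}.
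\end{proof}

By (F2) and \eqref{eq:interp}, every $\varphi\in C_b^\infty$ with $\|\varphi\|\le1$ satisfies
\begin{equation}\label{eq:semigroup}
 \|\nabla P_t\varphi\|\lesssim t^{-1/2},\qquad\|\nabla\cA P_t\varphi\|\lesssim t^{-3/2},\qquad
 \|\cA^2P_t\varphi\|\lesssim t^{-2}.
\end{equation}
The operator $P_t-\bar\nu$ has norm at most $2$ on $L^1(\bar\nu)$ and at most
$e^{-t/(2\rho)}$ on $L^2(\bar\nu)$. For the same $\varphi$, Riesz--Thorin interpolation gives
\begin{equation}\label{eq:gap}
 \|P_t\varphi-\bar\nu(\varphi)\|\le2e^{-t/(q'\rho)} .
\end{equation}

\subsection{The One-Step Error}
Let $M_n$ be the $L^{q'}(\bar\nu)$ norm of the density of $\Law(X_n)*k_\delta$ with respect
to $\bar\nu$. Thus
\begin{equation}\label{eq:dual}
 |\E J\chi(X_n)|\le M_n\|\chi\|,
\end{equation}
and $M_n$ is the best such constant over $\chi\in C_b^\infty$. Since $\log\bar\nu$ is
$2Q$-Lipschitz and $2Q\le1/\delta$, we have
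$k_\delta(x-x_0)/\bar\nu(x)\le e\,\delta^{-d}/\bar\nu(x_0)$ for all $x$ and $x_0$. Each $X_n$
is bounded, so $M_n<\infty$. For $n\le3\ell$ we have $|X_n-X_0|\le\delta$, and hence
\begin{equation}\label{eq:start}
 M_n\le M_*:=C\ve^{-d}/\nu(X_0)\qquad(n\le3\ell).
\end{equation}

\begin{lemma}\label{lem:step}
For $n\ge3\ell$ and $\phi\in C_b^\infty$,
\[
 \bigl|\E J\phi(X_{n+1})-\E JP_{\ve^2}\phi(X_n)\bigr|\lesssim
 M_n\bigl(\ve^3\|\nabla\cA\phi\|+\ve^4\|\cA^2\phi\|+\ve\delta^2\|\nabla\phi\|\bigr).
\]
\end{lemma}

\begin{proof}
Put $m=n-2\ell$, $x=X_m$ and $\psi=J\phi$, and let $\E_m$ denote expectation given $\cF_m$.
For $m\le k\le n+1$ we have $|X_k-x|\le3Q^2\ve\le\delta$. Taylor's formula about $x$ and
\eqref{eq:harnack} give
\begin{equation}\label{eq:taylor}
 \psi(X_{n+1})-\psi(X_n)=\langle\nabla\psi(x),\Delta_n\rangle
 +\nabla^2\psi(x)\Bigl[\tfrac12\Delta_n+\sum_{k=m}^{n-1}\Delta_k,\ \Delta_n\Bigr]
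 +O\bigl(\ve^3J|\nabla^3\phi|(x)\bigr).
\end{equation}

\emph{The law of the inputs.} By (B3) and \eqref{eq:gauss}, the conditional density of $y_k$
given $\cF_k$, relative to $N(0,I)$, equals $1+\ve\langle a(X_k),\cdot\rangle$ up to an error
$O(\ve^2)$ in $L^2(N(0,I))$. Likewise the relative density of $N(\ve a(x),I)$ is
$1+\ve\langle a(x),\cdot\rangle+O(\ve^2)$. By Lemma~\ref{lem:smooth}(ii) and (B1), the bound
$|a(X_k)-a(x)|\lesssim\delta\omega(x)$ holds on every path for $m\le k\le n$. Couple the
inputs one at a time, and recall that $\ve\le\delta\omega$. In total variation, the
conditional law of $(y_m,\dots,y_n)$ given $\cF_m$ is then
\begin{itemize}
\item[(a)] within $O(\ve\delta\omega(x))$ of the law of i.i.d.\ $N(\ve a(x),I)$ vectors, and
\item[(b)] within $O(\ve)$ of the law of i.i.d.\ $N(0,I)$ vectors.
\end{itemize}

\emph{The linear term.} We use (a), the boundedness of $\Psi$, and \eqref{eq:gauss} in
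$(\R^d)^\ell$. Since $\E s_n^\circ=0$, (B2) gives
\[
 \E_ms_n=\ve\sum_{0\le k<\ell}\E[s_n^\circ\xi_{n-k}^\top]\,a(x)+O(\ve\delta\omega(x))
 =\ve\,\Gamma a(x)+O(\ve\delta\omega(x)).
\]
Now $c(X_n)=c(x)+O(\ve)$ and $\Gamma a+c=g$. By (B3) and Lemma~\ref{lem:smooth}(ii),
\[
 \E_m\Delta_n=-\ve^2\nabla\bar U(x)+O(\ve^2\delta\omega(x)).
\]

\emph{The quadratic term.} Since $m\ge\ell$, we have $\Delta_k=-\ve s_k+O(\ve^2)$ for
$k\ge m$. We may therefore replace $\Delta_k$ by $-\ve s_k$ and, by (b), replace
$y_m,\dots,y_n$ by independent standard Gaussians. This changes the conditional expectation of
the quadratic term by $O(\ve^3|\nabla^2\psi(x)|)$. After the replacement, $s_n$ is centred and
independent of $s_k$ for $k\le n-\ell$. For $k>n-\ell$, the pair $(s_k,s_n)$ involves only
inputs with index greater than $m$, so it has the law of $(s_k^\circ,s_n^\circ)$. As
$\nabla^2\psi(x)$ is symmetric, the conditional expectation becomes
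\[
 \frac{\ve^2}2\operatorname{tr}\Bigl(\nabla^2\psi(x)\sum_{|k|<\ell}\E[s_k^\circ(s_0^\circ)^\top]\Bigr)
 =\ve^2\Delta\psi(x)+O(\ve^3|\nabla^2\psi(x)|).
\]

\emph{Conclusion.} Inserting both results in \eqref{eq:taylor} gives
\[
 \E_m[\psi(X_{n+1})-\psi(X_n)]=\ve^2\cA J\phi(x)
 +O\Bigl(\ve^3J(|\nabla^3\phi|+|\nabla^2\phi|)(x)+\ve^2\delta\,\omega(x)J|\nabla\phi|(x)\Bigr).
\]
Moreover,
\[
 \cA J\phi(x)-J\cA\phi(x)=\int\bigl\langle\nabla\bar U(x-z)-\nabla\bar U(x),\nabla\phi(x-z)\bigr\rangle
 k_\delta(z)\,dz,
\]
and $J\cA\phi(x)=J\cA\phi(X_n)+O(\ve J|\nabla\cA\phi|(x))$. Apply
Lemma~\ref{lem:smooth}(iii) with $\chi=|\nabla\phi|$, move all the error terms from $x$ to
$X_n$ by \eqref{eq:harnack}, and take expectations using \eqref{eq:dual}. We obtain
\begin{multline*}
 \bigl|\E J\phi(X_{n+1})-\E J(\phi+\ve^2\cA\phi)(X_n)\bigr|\\
 \lesssim M_n\Bigl(\ve^3\bigl(\|\nabla^3\phi\|+\|\nabla^2\phi\|+\|\nabla\cA\phi\|\bigr)
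 +\ve^2\delta\|\omega\nabla\phi\|\Bigr).
\end{multline*}
The claim follows from \eqref{eq:reg} and the inequalities
\[
 \ve^2\delta\,\|\nabla\phi\|^{1/2}\|\nabla\cA\phi\|^{1/2}\le\ve\delta^2\|\nabla\phi\|+\ve^3\|\nabla\cA\phi\|,
 \qquad\|P_{\ve^2}\phi-\phi-\ve^2\cA\phi\|\le\ve^4\|\cA^2\phi\| .\qedhere
\]
\end{proof}

Set $t_j=\ve\delta+j\ve^2$ and $m_0=\lceil3q'\rho/\ve^2\rceil$. Note that
$t_j\ge(j+1)\ve^2$. Apply Lemma~\ref{lem:step} to $\phi=P_{t_j}\varphi$ at step $n-j-1$, and
sum over $0\le j<m$. Whenever $n-m\ge3\ell$, this gives
\begin{multline}\label{eq:tele}
 \bigl|\E JP_{t_0}\varphi(X_n)-\E JP_{t_m}\varphi(X_{n-m})\bigr|\\
 \lesssim\max_{n-m\le k\le n}M_k\,\sum_{0\le j<m}
 \bigl(\ve^3\|\nabla\cA P_{t_j}\varphi\|+\ve^4\|\cA^2P_{t_j}\varphi\|
 +\ve\delta^2\|\nabla P_{t_j}\varphi\|\bigr).
\end{multline}

\subsection{Contraction of the Density}

\begin{lemma}\label{lem:renyi}
There is an absolute constant $C_0$ such that, for $\delta=Q^{C_0}\ve$ and $C_*$ large enough,
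\[
 M_n\le2+2M_*\,4^{-\lfloor(n-3\ell)/m_0\rfloor}\qquad\text{for all }n\ge3\ell .
\]
\end{lemma}

\begin{proof}
Let $\varphi\in C_b^\infty$ with $\|\varphi\|\le1$, and let $0\le m\le\min\{m_0,n-3\ell\}$. By
\eqref{eq:semigroup}, the sum in \eqref{eq:tele} is
\[
 \lesssim\ve\,t_0^{-1/2}+\ve^2t_0^{-1}+\delta^2\sqrt{m_0}
 \lesssim\sqrt{\ve/\delta}+\delta^2\sqrt\rho/\ve .
\]
By \eqref{eq:kernel}, $|J\cA\phi|\lesssim\delta^{-2}J|\phi|+J|\nabla\phi|$. Integrating this
with $\phi=P_t\varphi$ over $0<t<t_0$ gives
\[
 |\E J\varphi(X_n)-\E JP_{t_0}\varphi(X_n)|\lesssim M_n\bigl(t_0/\delta^2+\sqrt{t_0}\bigr)
 \le2M_n\sqrt{\ve/\delta}.
\]
Hence, with an absolute constant $C_1$ that does not depend on $\delta$,
\[
 \E J\varphi(X_n)\le\E JP_{t_m}\varphi(X_{n-m})
 +Q^{C_1}\bigl(\sqrt{\ve/\delta}+\delta^2\sqrt\rho/\ve\bigr)\max_{n-m\le k\le n}M_k .
\]
Choose $C_0\ge3$ so that $\delta=Q^{C_0}\ve$ satisfies $Q^{C_1}\sqrt{\ve/\delta}\le1/16$. Then
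choose $C_*$ so that $\ve^2\rho\le Q^{-C_*}$ implies both \eqref{eq:scales} and
$Q^{C_1+2C_0}\ve\sqrt\rho\le1/16$. The coefficient of the maximum is now at most $1/8$.

If $n\le3\ell+m_0$, take $m=n-3\ell$. The first term on the right is at most $M_*$, by
\eqref{eq:dual} and \eqref{eq:start}. Taking the supremum over $\varphi$ and then over these
$n$ shows that $M_n\le\frac87M_*$.

If $n\ge3\ell+m_0$, take $m=m_0$. By \eqref{eq:gap} and $2e^{-3}<1/8$, the first term is at
most $1+M_{n-m_0}/8$. Thus $M_n\le1+\frac14\max_{n-m_0\le k\le n}M_k$. If the maximum is
attained at $k=n$, then $M_n\le4/3$. Otherwise $k=n$ may be dropped from it. The claim
follows by induction on $n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}
From now on $\delta=Q^{C_0}\ve\lesssim\ve$. Let $Z_\delta$ be independent of $X_n$. Since
$\Prob(|Z_\delta|<1/Q)\ge1/2$,
\[
 \Prob(X_n\in E)\le2\,\Prob(X_n+Z_\delta\in E^+)\le2M_n\,\bar\nu(E^+)^{1/q}.
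\]
We have $M_n\le2+2M_*$ for all $n\ge0$, $\bar\nu\le2\nu$ and $1/q\ge1/2$. This proves (ii).

For (i), note that $\log M_*\le2Q^2$ by (B4). If $n\ge Q^{C_*}\rho/\ve^2$ and $C_*$ is large,
Lemma~\ref{lem:renyi} therefore gives $M_k\le3$ for $n-m_0\le k\le n$. Let
$\varphi\in C_b^\infty$ satisfy $\bar\nu(\varphi)=0$ and $\bar\nu(|\nabla\varphi|^2)\le1$. The
norm $\|\cdot\|$ is dominated by that of $L^2(\bar\nu)$, so the spectral theorem gives
\begin{gather*}
 \|\nabla P_t\varphi\|\le1,\qquad\|\nabla\cA P_t\varphi\|\le t^{-1},\qquad
 \|\cA^2P_t\varphi\|\le t^{-3/2},\\
 \|\varphi-P_{t_0}\varphi\|\le\sqrt{t_0},\qquad
 \|P_{t_{m_0}}\varphi\|\le\sqrt{2\rho}\,e^{-3q'/2}\le\sqrt{2\rho}\,\ve .
\end{gather*}
By \eqref{eq:dual} and \eqref{eq:tele} with $m=m_0$,
\[
 |\E J\varphi(X_n)|\lesssim\sqrt{t_0}+\ve\sqrt\rho
 +\sum_{j<m_0}\Bigl(\frac\ve{j+1}+\frac\ve{(j+1)^{3/2}}+\ve\delta^2\Bigr)\lesssim\rho\,\ve .
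\]
Here we used $\log m_0\lesssim1$, which holds because $\rho\le\ve^{-2}$. By (F1),
$W_2(\Law(X_n)*k_\delta,\bar\nu)\lesssim\rho\,\ve$. Convolution with $k_\delta$ moves a measure
by $O(\delta)$ in $W_2$. Together with \eqref{eq:barnu}, this proves (i) after enlarging $C_*$.
\qed

\section{Superlinear Growth: Proof of Theorem~\ref{thm:main}}\label{app:loc}
Fix the final index $n$. Call a quantity \emph{moderate} if it is at most
$(Q_0\log(3n/\lambda))^{C}$, where $C$ depends only on $p$. We build a process that satisfies
(B1)--(B4) with a moderate $Q$ and coincides with \eqref{eq:alg} with high probability. The
exponent $C_p$ is chosen last, so we may assume that $\lambda\rho$ is smaller than the inverse
of any moderate quantity that appears. Put
\[
 \ve=\sqrt{\lambda/\beta},\qquad B=(2D^{-1})^{1/2},\qquad\Gamma=B\kappa,\qquad
 \vartheta=\ve^2(Q_0+n)^{-2p-1}.
\]
By Lemma~\ref{lem:coef} and A5, the numbers $|B|$, $|\Gamma|$ and $|\Gamma^{-1}|$ are moderate,
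as is $\log(1/\vartheta)$. Also $\eta=\ve B$ and $\sigma^{-1}=\ve\beta\Gamma^{-1}$.

\medskip\noindent\emph{Step 1: the memory.}
By Lemma~\ref{lem:coef} there is a moderate $\ell$ such that $\Psi=BF_\ell$ satisfies the two
inequalities in (B2), and
\begin{equation}\label{eq:ell}
 4\ve^{-2}|B|\,S\bigl(1+n(\sqrt d+1)\bigr)e^{-\ell/S}\le\vartheta^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the target.}
Let $U_0=-\log\pi_\beta$. The logarithm of $\int e^{-\beta(u_w-u_w(0))}$ is moderate in absolute
value: use A3 for the upper bound, and A1 on the unit cube for the lower bound. So $|U_0|$ is
moderate on balls of moderate radius, and $\mu|x|^2-U_0(x)$ has a moderate upper bound on $\R^d$.

Let $\gamma$ be the Laplace density of (F4) and let $E_0=\{|x|_1\le2d\}$. Markov's inequality
gives $\gamma(E_0)\ge1/2$. Choose $\tau\in(0,1)$, with $\log(1/\tau)$ moderate, such that
\begin{equation}\label{eq:tau}
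 \pi_\beta>\tau\gamma\ \text{ on }E_0\cup\{\theta_0\},\qquad
 \sqrt\tau\le\vartheta\,\ve^d\min\{1,\pi_\beta(\theta_0)\}.
\end{equation}
Define
\[
 W=-\log(\tau\gamma),\qquad U=\min\{U_0,W\},\qquad
 \nu\propto e^{-U}=\max\{\pi_\beta,\tau\gamma\},\qquad\Omega=\{U_0<W\}.
\]
There is a moderate $R\ge1$ such that $U_0>W$ on $\{|x|\ge R\}$. In particular
$\pi_\beta(|x|^{2p})\le R^{2p}+\gamma(|x|^{2p})$ is moderate. The density $e^{-U}$ is obtained from
$\pi_\beta$ by adding at most $\tau\gamma$. Therefore its mass lies in $[1,2]$, and
\begin{equation}\label{eq:target}
 W_2^2(\nu,\pi_\beta)\le2\tau\bigl(\gamma(|x|^2)+\pi_\beta(|x|^2)\bigr).
\end{equation}

We claim that $\nu$ has Poincar\'e constant $25\rho$. Let $\pi_\beta(\varphi)=0$. Integrating
$\gamma(\varphi)^2\le2\varphi^2+2(\varphi-\gamma(\varphi))^2$ over $E_0$ gives
$\gamma(\varphi^2)\le4\gamma(\varphi^2\mathbf 1_{E_0})+5\Var_\gamma\varphi$. By \eqref{eq:tau} and
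(F4),
\[
 \int\varphi^2e^{-U}\le\pi_\beta(\varphi^2)+\tau\gamma(\varphi^2)
 \le5\pi_\beta(\varphi^2)+20\tau\gamma(|\nabla\varphi|^2)\le25\rho\int|\nabla\varphi|^2e^{-U},
\]
which proves the claim.

\medskip\noindent\emph{Step 3: the drift.}
Let $c(x)=\beta w\,x\min\{1,R/|x|\}$. This is the gradient of a convex $\beta wR$-Lipschitz
function that equals $\beta w|x|^2/2$ on $\cB_R$. By A1 there are thus convex $G$-Lipschitz
functions $U_1,U_2$, with $G$ moderate, such that $U_0=U_1-U_2$ and
$\beta h+c\in\partial U_1-\partial U_2$ on $\cB_R$. Add $(2G+\sqrt d)(|x|-R)_+$ to $U_1$. Then
$U_1-U_2-W$ is non-decreasing along rays outside $\cB_R$, and hence positive there. So on all of
$\R^d$,
\[
 U=\min\{U_1-U_2,W\}=V_1-V_2,\qquad V_1=U_1+W,\quad V_2=\max\{U_1,U_2+W\}.
\]
Both $V_1$ and $V_2$ are convex, with moderate Lipschitz constants. On the open set $\Omega$ we
have $V_2=U_2+W$, so $g:=\beta h+c$ lies in $\partial V_1-\partial V_2$ there. Outside $\Omega$,
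let $g$ be the difference of the least-norm subgradients of $V_1$ and $V_2$. Put
$a=\Gamma^{-1}(g-c)$.

\medskip\noindent\emph{Step 4: the process.}
Let $X_0=\theta_0$. Given $X_k$, put $y_k=\xi_k+\ve A_k$, where
$A_k=\beta\Gamma^{-1}H(X_k,\zeta_k)$ if $X_k\in\Omega$, and $A_k=a(X_k)$ otherwise. Call step $k$
\emph{bad} if $k\ge\ell$ and
\[
 \bigl|BF_{k+1}(y_k,\dots,y_0)-BF_\ell(y_k,\dots,y_{k-\ell+1})\bigr|>\ve^2 .
\]
Set $X_{k+1}=X_k-\ve^2c(X_k)-\ve BF_{k+1}(y_k,\dots,y_0)$, except that at a bad step we use
$F_\ell(y_k,\dots,y_{k-\ell+1})$ in place of $F_{k+1}(y_k,\dots,y_0)$.

By A2 and Steps 1--3, conditions (B1)--(B4) hold with a moderate $Q$ and with $25\rho$ in place of
$\rho$. For $C_p$ large, the hypotheses of Theorem~\ref{thm:main} imply those of
Proposition~\ref{prop:core}. Hence
\begin{equation}\label{eq:modified}
 W_2(\Law(X_n),\nu)\le25\,Q^{C_*}\rho\,\ve .
\end{equation}
Let $\mathcal G$ be the event that $X_0,\dots,X_n\in\Omega$ and no step $k<n$ is bad. On
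$\mathcal G$ the recursion is exactly \eqref{eq:alg}, so $X_n=\theta_n\in\cB_R$.

\medskip\noindent\emph{Step 5: the exceptional event.}
The function $U-W$ is $3Q$-Lipschitz and vanishes on $\Omega^c$. Thus $\nu\le e^3\tau\gamma$ on the
$1/Q$-neighbourhood of $\Omega^c$. Since $\nu(\theta_0)\ge\pi_\beta(\theta_0)/2$,
Proposition~\ref{prop:core}(ii) and \eqref{eq:tau} give $\Prob(X_k\notin\Omega)\le C\vartheta$ for
every $k$.

Now let $\ell\le k<n$ and condition on $\cF_{k-\ell+1}$. If $y_{k-\ell+1},\dots,y_k$ were
independent standard Gaussians, then by A4 and Markov's inequality step $k$ would be bad with
probability at most
\[
 \ve^{-2}|B|\,S\bigl(1+\max_{j\le k-\ell}|y_j|\bigr)e^{-\ell/S}.
\]
Given the past, each input is a mixture of laws $N(v,I)$ with $|v|\le\ve Q$. Its density relative
to $N(0,I)$ therefore has second moment at most $e^{\ve^2Q^2}$. By the tower property, the relative
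density of the $\ell$ inputs has second moment at most $e^{\ell\ve^2Q^2}\le4$. Also
$\E\max_{j<n}|y_j|\le n(\sqrt d+1)$. The Cauchy--Schwarz and Jensen inequalities, together with
\eqref{eq:ell}, now show that step $k$ is bad with probability at most $\vartheta$. Altogether,
$\Prob(\mathcal G^c)\le Cn\vartheta$.

Since $\lambda w\le1$, $|\eta|S\le1$ and $Q\ve\le1$, both $|\theta_n|$ and $|X_n|$ are at most
$Q_0+n$. By the definition of $\vartheta$,
\begin{equation}\label{eq:moments}
 \E|\theta_n-X_n|^2\le C\ve^2,\qquad\E|\theta_n|^{2p}\le R^{2p}+C .
\end{equation}
Combine the first bound with \eqref{eq:target} and \eqref{eq:modified}, and note that
$\tau\le\ve^2\le\lambda$. It follows that $W_2(\Law(\theta_n),\pi_\beta)$ is at most a moderate
multiple of $\rho\lambda^{1/2}$. \qed

\section{Excess Risk: Proof of Theorem~\ref{thm:risk}}\label{app:risk}
By A1, $|u_w(x)-u_w(y)|\le(2K+w)(1+|x|+|y|)^p|x-y|$. The $2p$-th moments of $\theta_n$ and
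$\pi_\beta$ are moderate, by \eqref{eq:moments} and Step 2 above. Take an optimal coupling and apply
the Cauchy--Schwarz inequality. This bounds $|\E u_w(\theta_n)-\pi_\beta(u_w)|$ by a moderate
multiple of $\rho\lambda^{1/2}$, and hence by $\Lambda\rho\lambda^{1/2}$ for $C_p$ large.

It remains to bound $\pi_\beta(\mathcal E)$, where $\mathcal E=\beta(u_w-\min u_w)$. By Jensen's
inequality,
\[
 \tfrac12\pi_\beta(\mathcal E)\le\log\int e^{-\mathcal E/2}\,dx-\log\int e^{-\mathcal E}\,dx .
\]
By A3, $\mathcal E(x)\ge(\mu|x|^2-b)_+\ge\mu|x|^2/b-1$, so the first integral is at most
$e^{1/2}(2\pi b/\mu)^{d/2}$. Every minimiser of $u_w$ lies in $\cB_{\sqrt{b/\mu}}$, and
$\mathcal E\le1/2$ on the cube of side $1/(\beta G_0\sqrt d)$ centred at it. So the second integral
is at least $e^{-1/2}(\beta G_0\sqrt d)^{-d}$. Therefore
$\pi_\beta(\mathcal E)\le2+d\log(2\pi b\,d\,\beta^2G_0^2/\mu)$. \qed

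\section{Postponed Proofs}\label{app:post}

\subsection{Proof of Lemma~\ref{lem:coef}}
A4 gives $\E|f_0^{\ell+1}-f_0^\ell|^2\le4S^2\sqrt d\,e^{-\ell/S}$. So the limit exists, and
\[
 (\E|f_0-f_0^\ell|^2)^{1/2}\le e_\ell:=6S^2d\,e^{-\ell/(2S)} .
\]
For $k\ge1$, the variable $f_k^k$ is centred and independent of $(\xi_j)_{j\le0}$. Hence
$|\E[f_k\xi_0^\top]|\le\sqrt d\,e_k$ and $|\E[f_kf_0^\top]|\le Se_k$. This gives absolute
convergence in \eqref{eq:coef} and the bound on $|\kappa|+|D|$. In the sums $\kappa_\ell$ and
$D_\ell$, the terms with $|k|\ge\ell$ vanish. Each other term differs from the corresponding term of
$\kappa$ or $D$ by at most $(\sqrt d+2S)e_\ell$. This gives the second bound.

Finally, let $\Sigma_n=\sum_{k=1}^nf_k$ and $\Xi_n=\sum_{k=1}^n\xi_k$. Then
$n^{-1}\E[\Sigma_n\Xi_n^\top]\to\kappa$ and $n^{-1}\E[\Sigma_n\Sigma_n^\top]\to D$. The
Cauchy--Schwarz inequality gives $\kappa_{ii}^2\le D_{ii}$. \qed

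\subsection{Proof of Proposition~\ref{prop:rules}}
Here the constants $C$ may depend on the momentum coefficients and on $\mathsf p$.

\emph{Symmetry.} All the rules are odd. The coordinate-wise rules commute with signed permutations
of the coordinates, and Muon commutes with signed permutations of the rows and of the columns. Once
A4 is verified, $\kappa$ and $D$ commute with the same groups. The sign changes force them to be
diagonal, and the permutations force them to be scalar. Different blocks have independent centred
updates, so the cross terms in \eqref{eq:coef} vanish.

\emph{Rules of the form \eqref{eq:buffer}.} Let $M$ be a centred Gaussian with covariance $s^2I$,
where $c_0\le s\le1$. We claim that
\begin{equation}\label{eq:meanlip}
 |\Phi|\le C\sqrt d,\qquad\E|\Phi(M+z)-\Phi(M)|\le Cd\,|z|\quad\text{for all }z .
\end{equation}
This implies A4, because the old inputs $z_k$ contribute at most
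$\beta_1^{\ell-1}\max_k|z_k|$ to the buffer. The factor $1/(1-\beta_1^n)$ in SG-TheoPouLA adds at
most $C\sqrt d\,\beta_1^\ell$ to the error.

Suppose first that $\Phi$ is a subgradient of a convex function $\mathcal K$, and that
$|\Phi|\le\sqrt d$. If $\mathcal K$ is smooth, Gaussian integration by parts gives
\[
 \E|\Phi(M+z)-\Phi(M)|\le|z|\int_0^1\E\,\Delta\mathcal K(M+tz)\,dt
 =\frac{|z|}{s^2}\int_0^1\E\langle\Phi(M+tz),M\rangle\,dt\le\frac{d\,|z|}s .
\]
The general case follows by mollification and dominated convergence. This covers $\sign$ and
$\polar$, for which $\mathcal K$ is the $\ell_1$ norm and the nuclear norm. It also covers
SG-TheoPouLA, since for $z>0$
\[
 \Phi(z)=\frac{\sigma z}{\varsigma+\sigma z}\cdot\frac{\eta(\eta+\varsigma)+\eta\sigma z}{1+\eta\sigma z}
\]
is a product of two non-decreasing functions with values in $[0,1]$. For Newton--Schulz, the matrix
polynomial $\mathsf p$ is $C$-Lipschitz on the unit ball, and replacing $M$ by $M+z$ changes
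$M/(|M|+\varsigma)$ by at most $2|z|/|M|$. Since $\E|M|^{-1}\le C$ for $d\ge2$, \eqref{eq:meanlip}
holds again.

Now take $M=\sum_{k\ge0}c_k\xi_{-k}$, so that $s^2=\sum_kc_k^2$. We have
$\E[\xi_{-k}\mid M]=c_kM/s^2$ and $\sum_kc_k=1$. Hence
\begin{equation}\label{eq:kappa}
 \kappa=\frac{\E\langle\Phi(M),M\rangle}{d\,s^2}.
\end{equation}
For $\sign$, $\polar$ and Newton--Schulz we have
$\langle\Phi(M),M\rangle\ge|M|^2/(C(|M|+1))$, so $\kappa\ge1/(C\sqrt d)$. For SG-TheoPouLA we have
$z\Phi(z)\ge\eta\sigma z^2/(1+\eta\sigma|z|)$, so $\kappa\ge\min\{1,\eta\sigma\}/C$.

\emph{AdamW.} It suffices to treat $d=1$. As $\beta_1^2<\beta_2$, the Cauchy--Schwarz inequality gives
$|\hat m_n|\le C\sqrt{\hat v_n}$, so $|F_n|\le C$. With the arguments of A4,
\[
 |F_n-F_\ell|\le\frac{|\hat m_n-\hat m_\ell|+|F_n|\,|\sqrt{\hat v_n}-\sqrt{\hat v_\ell}|}{\sqrt{\hat v_\ell}}
 \le C\beta_2^{\ell/2}\Bigl(1+\frac{\max_k|z_k|}{\sqrt{\hat v_\ell}}\Bigr).
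\]
For $\ell\ge2$ we have $\E\hat v_\ell^{-1/2}\le C\,\E(\xi_1^2+\xi_2^2)^{-1/2}\le C$. The case $\ell=1$
follows from boundedness. This proves A4.

Put $a_k=(1-\beta_1)\beta_1^k$ and $v_n=(1-\beta_2)\sum_{k\ge0}\beta_2^k\xi_{n-k}^2$, so that
$f_n=\sum_{k\ge0}a_k\xi_{n-k}/(\sqrt{v_n}+\varsigma)$. The denominators do not depend on the signs of
the $\xi_j$. Averaging over these signs in \eqref{eq:coef} and using stationarity gives
\begin{equation}\label{eq:adam}
 \kappa=\E[\xi_0^2Y],\qquad D=\E[\xi_0^2Y^2],\qquad
 Y=\sum_{k\ge0}\frac{a_k}{\sqrt{v_k}+\varsigma}.
\end{equation}
By the Cauchy--Schwarz inequality,
$\kappa\ge a_0(\E|\xi_0|)^2/\E(\sqrt{v_0}+\varsigma)\ge(1-\beta_1)/\pi$. \qed

\subsection{Proof of Proposition~\ref{prop:scaling}}
For plain momentum, $s^2=(1-\beta_1)/(1+\beta_1)$. Let $\alpha_i$ be the singular values of a standard
Gaussian $d_1\times d_2$ matrix. Then $\E\sum\alpha_i^2=d$ and $\E\sum\alpha_i^4=d(d_1+d_2+1)$, so
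H\"older's inequality gives $\E\sum\alpha_i\ge d/\sqrt{d_1+d_2+1}$. By \eqref{eq:kappa},
$\kappa=\E\sum\alpha_i/(ds)$, which proves the lower bound. Two buffers at lag $k$ are jointly Gaussian
with correlation $\beta_1^{|k|}$. Expanding the centred function $\polar$ in Hermite polynomials gives
\[
 \E\langle f_k,f_0\rangle\le\beta_1^{|k|}\,\E|f_0|^2=\beta_1^{|k|}\min\{d_1,d_2\}.
\]
Summing over $k\in\mathbb Z$ and dividing by $d$ proves the upper bound.

For AdamW, $\E v_0=1$ and $\Var v_0\to0$ as $\beta_2\uparrow1$. Grouping the terms in tens shows that
$v_0$ is at least $\beta_2^{10}$ times a convex combination of variables distributed as
$\chi^2_{10}/10$. By Jensen's inequality, $\E v_0^{-4}$ stays bounded. Hence $v_0^{-1/2}\to1$ in $L^4$,
so $Y\to1$ in $L^4$, and \eqref{eq:adam} gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:net}}
Fix $R\ge1$. For a function $\varphi$ and a vector field $h_\varphi$ on $\cB_R$, write
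\[
 \mathcal R_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle h_\varphi(x),y-x\rangle .
\]
Say that $(\varphi,h_\varphi)$ is \emph{$L$-controlled} if there is a pair $(V,h_V)$ such that
$|\mathcal R_\varphi|\le\mathcal R_V$ and $|\varphi|,|h_\varphi|,|h_V|\le L$ on $\cB_R$. In that case
$V$ and $V+\varphi$ have supporting affine functions at every point of $\cB_R$, with slopes $h_V$ and
$h_V+h_\varphi$. The suprema of these affine functions are convex $2L$-Lipschitz extensions to $\R^d$.
They give the decomposition required in A1, and show that $\varphi$ is $3L$-Lipschitz on $\cB_R$. It is
therefore enough to follow control through the circuit, starting from the coordinate functions, which
are $R$-controlled with $V=0$.

Let $\varphi_1,\dots,\varphi_k$ be $L$-controlled by $V_1,\dots,V_k$. Let $T$ be a smooth gate whose
gradient is bounded by $L'$ and $L'$-Lipschitz on $[-L,L]^k$. Give
$\varphi=T(\varphi_1,\dots,\varphi_k)$ the field prescribed by the chain rule. Then
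\[
 |\mathcal R_\varphi(y,x)|\le L'\sum_i\mathcal R_{V_i}(y,x)+\tfrac92kL'L^2|y-x|^2,
\]
so $\varphi$ is controlled by $L'\sum_iV_i+\frac92kL'L^2|\cdot|^2$.

For a ReLU gate, write $\varphi_+=\tilde V-V$ with $\tilde V=\max\{V+\varphi,V\}$. Backpropagation
assigns to $\varphi_+$ the field $\alpha h_\varphi$, where $\alpha=\mathrm{ReLU}'(\varphi)\in[0,1]$. The
vector $h_{\tilde V}:=h_V+\alpha h_\varphi$ is a convex combination of the slopes of the active branches
of the maximum, so $\mathcal R_{\tilde V}\ge0$. Hence
$|\mathcal R_{\varphi_+}|\le\mathcal R_{\tilde V}+\mathcal R_V$, and $\varphi_+$ is controlled by
$\tilde V+V$.

Each layer of gates replaces $L$ by a polynomial in $L$, $R$ and the fan-in. Control is also preserved
by averaging over $\zeta$. This proves A1, and the bound on $|h_\varphi|$ at the output proves A2. \qed

\end{document}
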